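# Minimax Sample Complexity of Zero-Sum Markov Games with Linear Q-Functions via Natural Policy Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discounted two-player zero-sum Markov games with a simulator. We assume only that the Q-function of every policy pair is linear in $d$ known features; the transitions need not be linear. Let $J$ be the number of joint actions. We show that, for small $\epsilon$ and up to one logarithmic factor, the number of samples needed to find an $\epsilon$-Nash equilibrium is
$$\frac{d\,\min\{d,\log J\}}{(1-\gamma)^3\epsilon^2}.$$
A polynomial-time version of our method uses $O(d^2(1-\gamma)^{-3}\epsilon^{-2})$ samples, plus a term that is polylogarithmic in $1/\epsilon$. The method runs log-linear Q-NPG with geometrically increasing step sizes on a guessed critic. Each run either yields an equilibrium or separates the guess from the truth by a hyperplane.

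**Keywords:** zero-sum Markov game, natural policy gradient, log-linear policy, linear realizability, sample complexity.

## 1 Introduction

Zero-sum Markov games (Shapley, 1953) are the basic model of competitive reinforcement learning. In the tabular case with a simulator, the cost of finding an $\epsilon$-equilibrium scales as $H^3/\epsilon^2$, where $H=1/(1-\gamma)$ (Sidford et al., 2020; Zhang et al., 2020). Large games require function approximation, and much of the theory then assumes that the transition kernel is linear in known features (Jia et al., 2019; Xie et al., 2020).

Policy optimization methods ask for less. They use the features only to represent Q-functions of policies. The statistical price of this weaker assumption has not been determined. For games, the analysis of natural policy gradient (NPG) with log-linear policies by Zhao et al. (2022) depends on concentrability coefficients and is slower than $\epsilon^{-2}$. Even for one player, Weisz et al. (2022) leave a gap between $\tilde O(d^2H^6/\epsilon^2)$ and $\Omega(d^2H^3/\epsilon^2)$. How many samples does an equilibrium cost when only the Q-functions are linear?

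We answer this question at high accuracy. Our inner loop uses ingredients from the analysis of log-linear Q-NPG by Yuan et al. (2023), which builds on Xiao (2022). There, Q-NPG is read as policy mirror descent on the *fitted* critic. It therefore improves on that critic at every state, whether or not the critic is correct and however large the step is. The critic's error affects the actual improvement only along the trajectories of the next policy, and the step sizes can grow geometrically.

We apply policy improvement steps to critics that are deliberately guessed. The error along the next policy's trajectories can be measured cheaply, and it is linear in the guess. So each step either makes progress or produces a cutting plane.

### 1.1 Outline and Contributions

Section 2 describes the model. Section 3 shows how compatible features transport a critic from one policy to another.

In Section 4 we prove that Q-NPG with a transported critic returns either a cutting plane or a self-consistent pair of policies (Theorem 1).

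Section 5 contains the main results. We first show that realizability alone supplies a sampling distribution with a bounded mismatch coefficient. We then give a polynomial-time method with leading cost $O(d^2H^3/\epsilon^2)$ (Theorem 2). With more computation, one factor $d$ becomes a logarithm (Theorem 3). Theorem 4 is the matching lower bound.

Section 6 discusses earlier work. The algorithms and all proofs are in the appendices.

## 2 Preliminaries on Zero-Sum Markov Games

A game has a finite state space $\mathcal S$, finite action sets $\mathcal A,\mathcal B$, a discount factor $\gamma\in(0,1)$ and a known initial distribution $\rho$. Let $H=1/(1-\gamma)$ and $J=|\mathcal A||\mathcal B|$. A *query* at any $z=(s,a,b)$ returns a cost in $[0,1]$ with mean $c(z)$ and a next state $s'\sim P(\cdot\mid z)$.

A *policy* is a map $\pi:\mathcal S\to\Delta(\mathcal A\times\mathcal B)$. A pair $(\mu,\nu)$ of stationary policies for the minimizer and the maximizer is a special case. We write $V^\pi,Q^\pi$ for the discounted costs, $V_\rho^\pi=\mathbb E_{s\sim\rho}V^\pi(s)$, and $f(s,\pi)=\mathbb E_{(a,b)\sim\pi_s}f(s,a,b)$. A pair is an *$\epsilon$-Nash equilibrium* if
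$$\max_{\nu'}V_\rho^{\mu,\nu'}-\min_{\mu'}V_\rho^{\mu',\nu}\le\epsilon .$$
Let $\operatorname{val}$ denote the value of a matrix game. The Shapley operator $Q\mapsto c+\gamma P\operatorname{val}Q$ is a $\gamma$-contraction. Its fixed point $Q^*$ is the Q-function of a stationary equilibrium, and $V^*=\operatorname{val}Q^*$.

**Assumption 1 (Linear Q-functions).** There are known features $\phi(z)\in\mathbb R^d$ such that, for every pair of deterministic stationary policies, $Q^{\mu,\nu}$ lies in $\mathcal L=\{\phi^\top\theta:\theta\in\mathbb R^d\}$.

Linear Markov games satisfy Assumption 1. The converse fails even for one player (see Weisz et al., 2023). We need no bounds on the norms of features or parameters.

**Anchors.** We may assume that the features span $\mathbb R^d$. In the basis given by a 2-approximate barycentric spanner (Fact 1), there are *anchors* $z_1,\dots,z_d$ with $\phi(z_j)=e_j$, and $\|\phi(z)\|_\infty\le2$ for all $z$. Hence
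$$f(z)=\sum_j\phi_j(z)f(z_j)\qquad\text{for all }f\in\mathcal L.\tag{1}$$
Finding the anchors needs the feature table but no queries. Our running times exclude this preprocessing. They count real arithmetic operations and solutions of $|\mathcal A|\times|\mathcal B|$ matrix games.

For $\theta\in\mathbb R^d$, let $Q_\theta=\phi^\top\theta$ and $V_\theta=\operatorname{val}Q_\theta$. Let $\pi_\theta=(\mu_\theta,\nu_\theta)$ play a saddle point of $Q_\theta(s,\cdot,\cdot)$ at each state. Unmarked norms are $\ell_\infty$ norms or the induced matrix norm.

**Active states.** Call $s$ *active* if $Q^\pi(s,\cdot,\cdot)$ is nonconstant for some policy $\pi$. The learner does not know which states are active. Define
$$G^\pi(z;s)=\sum_{t\ge1}\gamma^{t-1}\Pr\nolimits^\pi(s_t=s\mid z_0=z).$$
The next lemma is a discounted, stationary version of an observation of Weisz et al. (2023).

**Lemma 1.** For every policy $\pi$ there is $\theta^\pi$ with $Q^\pi=Q_{\theta^\pi}$. Moreover, $G^\pi(\cdot\,;s)\in\mathcal L$ for every active $s$.

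In particular, $Q^*=Q_{\theta^*}$ for some $\theta^*$.

Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1/2)$. A quantity is called *polynomial* if it is bounded by a fixed polynomial in $d,H,J,\log(1/\epsilon)$ and $\log(1/\delta)$.

## 3 Q-NPG with Compatible Function Approximation

Apply the performance difference lemma (Lemma 3) at the anchors. It gives
$$\theta^{\pi'}=M(\pi',\pi)\,\theta^\pi,\tag{2}$$
where row $j$ of $M(\pi',\pi)-I$ is
$$\mathbb E_{\pi'}\Big[\sum_{t\ge1}\gamma^t\big(\phi(s_t,\pi')-\phi(s_t,\pi)\big)^\top\,\Big|\,z_0=z_j\Big].$$
This is the discounted sum, along $\pi'$, of the centered (compatible) features of $\pi$. It involves no costs.

Let $\widehat M(\pi',\pi)$ be the average over truncated rollouts. Whatever the samples are, each row of $\widehat M-I$ has the form
$$\sum_s h(s)\big(\phi(s,\pi')-\phi(s,\pi)\big)^\top,\qquad h\ge0,\quad\sum_sh(s)\le H.\tag{3}$$
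In particular, $\|\widehat M\|\le5dH$.

**Reference policy.** Call $\bar\theta$ a *$\Delta$-reference* if $\|\bar\theta-\theta^*\|\le\Delta/(5dH)$. Write $\bar Q,\bar V,\bar\pi$ for $Q_{\bar\theta},V_{\bar\theta},\pi_{\bar\theta}$, and let $u^\circ=\theta^{\bar\pi}$. Since $|Q^*(s,\bar\pi)-V^*(s)|\le4\Delta/(5H)$, Lemma 3 gives $\|u^\circ-\bar\theta\|\le\Delta$. Put
$$\mathcal U=\{u:\|u-\bar\theta\|\le2\Delta\},\qquad r=10dH\Delta,\qquad R=9dHr.$$
Call $\pi$ *tame* if $|\bar Q(s,\pi)-\bar V(s)|\le5dR$ for all $s$.

By (2), the single vector $u^\circ$ determines every Q-function. Given a guess $u\in\mathcal U$, we use $w_\pi=\widehat M(\pi,\bar\pi)u$ as the critic of $\pi$.

### 3.1 Formulation as Inexact Policy Mirror Descent

Fix the minimizer's policy $\mu$. The maximizer uses log-linear policies with features $\phi(s,\mu,b)$ and the Q-NPG update
$$\nu^{(k+1)}_{s,b}\propto\nu^{(k)}_{s,b}\exp\big(\eta_kQ_{w^{(k)}}(s,\mu,b)\big),\qquad w^{(k)}=w_{(\mu,\nu^{(k)})},\qquad\eta_k=2^k\eta_0.\tag{4}$$
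The new distribution maximizes $\eta_kQ_{w^{(k)}}(s,\mu,q)-\mathrm{KL}(q\,\|\,\nu_s^{(k)})$ over $q$. Comparing with $q=\nu^{(k)}_s$ gives
$$Q_{w^{(k)}}(s,\mu,\nu^{(k+1)})\ge Q_{w^{(k)}}(s,\mu,\nu^{(k)})\qquad\text{for all }s.\tag{5}$$
By (3) and (5), transporting $w^{(k)}$ to the new policy cannot decrease any coordinate. For the correct guess, the transported vector is close to $w^{(k+1)}$. So either the critics increase, up to a small tolerance, or the guess violates a linear equation that $u^\circ$ nearly satisfies.

## 4 Analysis of Q-NPG with a Guessed Critic

A nonzero vector $\chi$ is a *cut at $u$ with margin $\varrho$* if $\chi^\top(u-u^\circ)\ge\varrho\|\chi\|_1$. Algorithm 1 (Appendix B) alternates the updates (4) with a matrix-game step for the minimizer. It checks (2) after every step.

**Theorem 1.** Let $\bar\theta$ be a $\Delta$-reference, $u\in\mathcal U$ and $g\in(0,\Delta]$. There is an explicit $\varrho\ge g/\mathrm{poly}(d,H,\Delta/g)$ such that the following holds. Algorithm 1 makes $\mathrm{poly}(d,H,\Delta/g,\log(1/\delta'))$ queries, and with probability at least $1-\delta'$ it returns one of:

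- (a) a cut at $u$ with margin $\varrho$;
- (b) a tame policy $\hat\pi$, a matrix $\widehat M$ with $\|\widehat M\|\le5dH$, and $\hat\theta=\widehat Mu$, such that
$$\|\hat\theta-\bar\theta\|\le2r,\qquad\|\widehat Mu^\circ-\theta^{\hat\pi}\|\le\frac g{16d},\qquad\max_s|Q_{\hat\theta}(s,\hat\pi)-V_{\hat\theta}(s)|\le g.\tag{6}$$

The cost depends on the accuracy $g$ only through the ratio $\Delta/g$. No cut exists when $\|u-u^\circ\|<\varrho$, and this lets us improve a reference.

**Corollary 1.** There is a polynomial quantity $p\ge1$ such that a $\sqrt p\,\epsilon$-reference can be computed, with probability at least $1-\delta/4$, from $2/\epsilon^2$ queries plus a polynomial number.

## 5 Sample Complexity

### 5.1 Distribution Mismatch Coefficients

Yuan et al. (2023) assume that their mismatch coefficient is finite. Here we can construct a sampling distribution for which it is polynomial.

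Let $\rho_0=\frac12\rho+\frac1{2d}\sum_jP(\cdot\mid z_j)$. The distribution $\mathcal D_k(\pi)$ is defined by the following sampler.

1. Start from a state drawn from $\rho_0$.
2. At each step, follow $\pi$ with probability $\gamma$. Otherwise take a uniformly random joint action.
3. Output the triple $z$ at which the $k$-th uniform action is taken.

Put
$$\mathcal D(\pi)=\tfrac12\sum_{k=1}^2\mathcal D_k(\pi),\qquad\bar{\mathcal D}=\tfrac13\sum_{k=1}^3\mathcal D_k(\bar\pi),\qquad\vartheta=26dH^3J^2 .$$

**Lemma 2.**

(a) If $\pi'$ agrees with $\pi$ at all inactive states, then for every $z$,
$$\sum_{t\ge0}\gamma^t\Pr\nolimits^{\pi'}(z_t=z\mid s_0\sim\rho)\le\vartheta\,\mathcal D(\pi)(z).$$

(b) Suppose that $\pi$ agrees with $\bar\pi$ outside a set $\mathcal X$ of states. Call a run of the sampler $\mathcal D(\pi)$ *benign* if it never visits $\mathcal X$, or if the last state of $\mathcal X$ that it visits is active. The output state counts as visited. Then for every $z$,
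$$\Pr(\text{the run is benign and outputs }z)\le\vartheta\,\bar{\mathcal D}(z).$$

We use the lemma as follows. One large batch of data, designed from $\bar{\mathcal D}$, estimates $u^\circ$. By part (a), a candidate equilibrium is certified once this batch also covers the candidate's own sampling distribution. If it does not, part (b) shows that most uncovered runs last left the reference policy at an *inactive* state. All true Q-values at such a state are equal, which gives a new cut.

### 5.2 Upper Bounds

Algorithm 2 (Appendix B) carries out this plan. It has two options, which use different confidence sets.

**Theorem 2.** Under Assumption 1, with probability at least $1-\delta$, Algorithm 2 with Option I returns an $\epsilon$-Nash equilibrium of the form $\pi_{\hat\theta}$. The number of queries is
$$O\!\left(\frac{d\,(d+\log(1/\delta))\,H^3}{\epsilon^2}\right)+\mathrm{poly}\big(d,H,J,\log\tfrac1\epsilon,\log\tfrac1\delta\big),$$
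and the running time is $\mathrm{poly}(d,H,J,1/\epsilon,\log(1/\delta))$.

**Theorem 3.** With Option II, the same guarantee holds with
$$O\!\left(\frac{d\,H^3}{\epsilon^2}\log\frac{dHJ\log(3/\epsilon)}{\delta}\right)+\mathrm{poly}\big(d,H,J,\log\tfrac1\epsilon,\log\tfrac1\delta\big)$$
queries. The running time may be exponential in $d$.

We compare these bounds with the closest results.

- Zhao et al. (2022) and Yuan et al. (2023) need concentrability assumptions. Our bounds contain no such coefficient, no covariance eigenvalue and no dependence on $|\mathcal S|$.
- For one player, Weisz et al. (2022) need $\tilde O(d^2H^6/\epsilon^2)$ queries. Theorem 2 saves a factor $H^3$ in the leading term and allows an opponent. On the other hand, their result covers all $\epsilon$, local access and misspecification, and does not depend on the number of actions.
- For one player and linear transitions, Kitamura et al. (2023) obtain $\tilde O(d^2H^3/\epsilon^2)$, uniformly over initial states. Theorem 3 shows that, for a given $\rho$ and few actions, the second factor $d$ is unnecessary.

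### 5.3 Lower Bound

**Theorem 4.** Let $d\ge3$, $J\ge2$, $\gamma\ge1/2$ and $\epsilon\le H/288$. Suppose that an algorithm makes at most $N$ queries and returns an $\epsilon$-Nash equilibrium with probability at least $3/4$, in every game whose costs and transitions are linear in $d$ features. Then
$$N=\Omega\big(d\min\{d,\log J\}\,H^3/\epsilon^2\big).$$

Take $\delta=1/4$ and $\epsilon\le1/\mathrm{poly}(d,H,J)$, so that the additive terms above are negligible. Theorems 2–4 then determine the minimax sample complexity up to a factor $O(\log(dH\log(3/\epsilon)))$. They determine it up to a universal constant when $J\ge\min\{2^d,\,dH\log(3/\epsilon)\}$.

## 6 Related Work

### 6.1 Technical Contribution and Novelty Compared to Earlier Analyses

From Xiao (2022) and Yuan et al. (2023) we take the mirror descent form of Q-NPG, the statewise inequality (5), its combination with the performance difference lemma, and geometric step sizes. Greedy steps are the limiting case and could also be used. The two-loop structure goes back to Hoffman and Karp (1966). Pérolat et al. (2015) analyzed such schemes with errors, and Zhao et al. (2022) combined them with NPG.

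Weisz et al. (2023) discovered that nonlinearity comes only from states where the action does not matter. They also used consistency checks to shrink a parameter set, in a computationally inefficient algorithm. The total variance argument is due to Azar et al. (2013), recentering at a reference is used by Sidford et al. (2018), and the variance-weighted design is from Kitamura et al. (2023). Our hard instance combines several copies of a standard one (Weisz et al., 2022).

The new ingredients are the following.

- **Monotonicity as a separation oracle.** A wrong guess need not correspond to any realizable game. Theorem 1 still terminates, because each step is either nearly monotone in $\mathbb R^d$ or gives a cut.
- **Cuts from missing coverage.** A wrong guess invents payoffs at inactive states. In a game these can favor either player, and rollouts of a pair do not reveal how exploitable it is. Lemma 2(b) detects the harmful cases without any further high-accuracy estimation.
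- **A single high-accuracy batch.** Its design is fixed before any guess is examined. This is why a union bound over polynomially many directions suffices in Theorem 3.

### 6.2 Finite-Sample Analysis with Linear Features

The table lists leading terms for discounted problems with a simulator.

| Setting | Queries | Reference |
|---|---|---|
| One player, linear transitions | $\tilde O(d^2H^3/\epsilon^2)$ | Kitamura et al. (2023) |
| One player, linear Q-functions | $\tilde O(d^2H^8/\epsilon^2)$ | Lattimore et al. (2020) |
| One player, linear Q-functions | $\tilde O(d^2H^6/\epsilon^2)$ | Weisz et al. (2022) |
| Two players, linear Q-functions, polynomial time | $O(d^2H^3/\epsilon^2)$ | Theorem 2 |
| Two players, linear Q-functions | $\tilde\Theta(d\min\{d,\log J\}H^3/\epsilon^2)$ | Theorems 2–4 |

Jia et al. (2019) treat turn-based games with linear transitions. Episodic games with linear transitions are studied by Xie et al. (2020), and with nearly minimax rates in arXiv:2612.45316. For one player without a simulator, linear Q-functions are studied by Weisz et al. (2023) and Mhammedi (2024).

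## 7 Conclusion and Discussion

At high accuracy, a zero-sum game with linear Q-functions has the same minimax cost, up to a logarithm, as a one-player problem with linear transitions.

The results have three limitations. The additive polynomial has high degree and depends on $J$, so we do not determine the complexity at moderate $\epsilon$. We assume exact realizability and a simulator that accepts any query. Finally, we do not know whether the bound of Theorem 3 can be attained in polynomial time.

## Appendix A. Standard Reinforcement Learning Results

**Lemma 3 (Performance difference; Kakade and Langford, 2002).** For all policies $\pi,\pi'$,
$$Q^{\pi'}(z)-Q^\pi(z)=\mathbb E_{\pi'}\Big[\sum_{t\ge1}\gamma^t\big(Q^\pi(s_t,\pi')-Q^\pi(s_t,\pi)\big)\,\Big|\,z_0=z\Big].$$
The same sum from $t=0$, started at $s$, equals $V^{\pi'}(s)-V^\pi(s)$.

In particular, changing a policy at inactive states changes neither its Q-function nor its value.

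**Lemma 4 (Total variance).** Along a trajectory of $\pi$, let $m_t=c_t+\gamma V^\pi(s_{t+1})-Q^\pi(z_t)$. Then $\sum_t\gamma^t\mathbb E m_t^2\le2H^2$.

*Proof.* We have $\mathbb Em_t^2=\mathbb E(c_t+\gamma V^\pi(s_{t+1}))^2-\mathbb EQ^\pi(z_t)^2$. The first term is at most $\gamma\mathbb EV^\pi(s_{t+1})^2+2H$. By Jensen's inequality, the second is at least $\mathbb EV^\pi(s_t)^2$. Multiply by $\gamma^t$ and telescope. ∎

**Proof of Lemma 1.** Fix a state $s$, and fix the policy at all other states. Let $T\ge1$ be the first positive time at which $s$ is visited. Put $m(z)=\mathbb E[\gamma^T\mid z_0=z]$, and let $F(z)$ be the expected discounted cost before $T$. Neither depends on $\pi_s$, and
$$Q^\pi=F+m\,V^\pi(s),\qquad V^\pi(s)=\frac{F(s,\pi)}{1-m(s,\pi)}.$$
The ratio lies between its smallest and largest values over pure joint actions. So $Q^\pi$ is a convex combination of the Q-functions of two policies that are pure at $s$ and unchanged elsewhere. Induction on the number of randomized states gives $Q^\pi\in\mathcal L$.

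Suppose that $Q^\pi(s,\cdot,\cdot)$ is nonconstant. Then two pure joint actions give different ratios. Indeed, if all gave the ratio $v$, then $Q^\pi(s,a,b)=F(s,a,b)+m(s,a,b)v=v$ for all $a,b$. Subtracting the two Q-functions shows that $m\in\mathcal L$. By the strong Markov property, $G^\pi(\cdot\,;s)$ is a multiple of $m$, so it lies in $\mathcal L$.

Now let $s$ be active, as witnessed by $\pi'$, and let $\pi$ be arbitrary. Put $\pi_t=(1-t)\pi+t\pi'$. Some difference of two entries of $Q^{\pi_t}(s,\cdot,\cdot)$ is a rational function of $t$ that is nonzero at $t=1$. It has finitely many zeros, so $G^{\pi_t}(\cdot\,;s)\in\mathcal L$ for all small $t>0$. Let $t\to0$ and use that $\mathcal L$ is closed. ∎

## Appendix B. Algorithms

Every step uses fresh queries.

### B.1 Q-NPG with a Guessed Critic

**Algorithm 1.** The input is $(\bar\theta,\Delta,u,g,\delta')$. Set
$$g_2=\frac g{8d},\quad L=\Big\lceil\frac{5dr}{g_2}\Big\rceil,\quad g_1=\frac{g_2}{4HL},\quad K=\Big\lceil\frac{48d^2R}{g_1}\Big\rceil,$$
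$$\sigma=\frac{g_1}{2K},\quad\tau=\frac\sigma{7dH},\quad\eta_0=\frac{2\log(2|\mathcal B|)}{g_1},\quad\varrho=\frac{\sigma}{30d^2H^2}.$$
All matrices are estimated to accuracy $\tau$ in the sense of Lemma 5. For each policy $\pi$ that is met, draw and store $\widehat M_\pi=\widehat M(\pi,\bar\pi)$, and put $w_\pi=\widehat M_\pi u$.

*Check$(\pi,\pi')$.* Draw $\widehat M(\pi',\pi)$ and form $E=\widehat M_{\pi'}-\widehat M(\pi',\pi)\widehat M_\pi$. If $\|Eu\|>2\sigma$, halt the algorithm and return a signed row $\chi$ of $E$ with $\chi^\top u>2\sigma$.

*Respond$(\mu)$.* Set $\bar w^{(0)}=\bar\theta$. For $k=0,1,\dots$:

1. Let $\nu^{(k)}_{s,b}\propto\exp(\eta_kQ_{\bar w^{(k)}}(s,\mu,b))$ and $w^{(k)}=w_{(\mu,\nu^{(k)})}$.
2. If $k\ge1$, run Check$((\mu,\nu^{(k-1)}),(\mu,\nu^{(k)}))$.
3.2 If $\|w^{(k)}-\bar w^{(k)}\|\le g_1/(8d)$, return $(\mu,\nu^{(k)})$. Otherwise set $\bar w^{(k+1)}=(\bar w^{(k)}+w^{(k)})/2$.

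Since $\eta_{k+1}\bar w^{(k+1)}=\eta_k\bar w^{(k)}+\eta_kw^{(k)}$, this is the update (4).

*Main loop.* Set $\mu_0=\mu_{\bar\theta}$. For $l=0,1,\dots$:

1. Let $\pi_l=\text{Respond}(\mu_l)$ and $\theta_l=w_{\pi_l}$.
2. If $l\ge1$, run Check$(\pi_{l-1},\pi_l)$. If also $\|\theta_l-\theta_{l-1}\|\le g_2$, return $(\hat\pi,\widehat M,\hat\theta)=(\pi_l,\widehat M_{\pi_l},\theta_l)$.
3. Set $\mu_{l+1}=\mu_{\theta_l}$.

### B.2 Sampling Procedures

For a transition $(c,s')$ from $z$, define
$$\xi=c+\gamma\bar V(s')-\bar Q(z),\qquad\omega(z)=\big(H+\mathbb E[\xi^2\mid z]\big)^{1/2},\qquad\psi_\pi(z)=\phi(z)-\gamma\mathbb E[\phi(s',\pi)\mid z].$$
Write $\psi=\psi_{\bar\pi}$, and note that $\|\psi_\pi\|_1\le4d$. The Bellman equation gives
$$\psi_\pi(z)^\top\theta^\pi=c(z),\qquad\mathbb E[\xi\mid z]=\psi(z)^\top(u^\circ-\bar\theta).\tag{7}$$

To *probe* $z$, draw $n_0$ transitions, form the empirical versions $\hat\psi_\pi,\hat\psi,\hat\omega$, and set $x=\hat\psi/\hat\omega$. The same $n_0$ is used in every probe. A probe is *accurate* if
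$$\hat\omega/\omega\in[1/2,2]\qquad\text{and}\qquad3\Delta\|\hat\psi-\psi\|_1\le g.$$

### B.3 The Equilibrium Algorithm

**Algorithm 2.** With $p$ from Corollary 1, set
$$\Delta=\sqrt p\,\epsilon,\quad\kappa=\frac{\epsilon}{120H^{3/2}},\quad g=\frac\kappa{4d},\quad\beta_1=\frac{\epsilon}{200\vartheta dr},\quad\beta=\frac{\beta_1g}{64\vartheta dr}.$$
The polynomial sample sizes $n$ and $n_0$ are fixed in Appendix D.2.

**Step 1 (reference).** Compute a $\Delta$-reference $\bar\theta$.

**Step 2 (design).** Draw and probe $n$ triples from $\bar{\mathcal D}$, obtaining $x_1,\dots,x_n$. Compute a design $q$ and its matrix $\Sigma=\sum_iq_ix_ix_i^\top$ by Fact 2. Define a seminorm $\|\cdot\|_\bullet$, a number $\iota$ and a family $\mathcal W$ of matrices as follows.

- *Option I.* Let $\|v\|_\bullet=(2d\,v^\top\Sigma v)^{1/2}$ and $\iota=\log(8\cdot5^d/\delta)$. The family $\mathcal W$ consists of the single matrix $(2d(\Sigma+\lambda I))^{-1}$, where $\lambda=\kappa^2/(2d^2\Delta^2)$.
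- *Option II.* Let $\|v\|_\bullet=\max_i|x_i^\top v|$ and $\iota=\log(8n/\delta)$. Let $\mathcal W=\{vv^\top/(3\kappa)^2:\|v\|_\bullet\le3\kappa\}$.

We say that $W$ *flags* $x$ if $x^\top Wx>1$.

**Step 3 (regression).** Let $N=\max\{n,\lceil600d\iota/\kappa^2\rceil\}$. Query the $i$-th triple $\lceil Nq_i\rceil$ times. Index all these queries by $t$, with $x_t,\hat\omega_t$ taken from Step 2, and set
$$\Lambda=\sum_tx_tx_t^\top,\qquad\hat u=\bar\theta+\Lambda^\dagger\sum_tx_t\,\xi_t/\hat\omega_t .$$

**Step 4 (cutting planes).** Run the method of Fact 3 on $\mathcal U$. Answer each proposed $u$ by the first of the following rules that gives an answer.

- (a) If $u\notin\mathcal U$, answer with the outward normal of a violated face. If $\|u-\hat u\|_\bullet>2\kappa$, answer with a subgradient of $\|\cdot\|_\bullet$ at $u-\hat u$.
- (b) Run Algorithm 1. If it returns a cut, answer with that cut.
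- (c) Call $s$ *wide* if two entries of $Q_{\hat\theta}(s,\cdot,\cdot)$ differ by more than $g$. Let $\pi^\flat$ equal $\pi_{\hat\theta}$ at wide states and $\bar\pi$ elsewhere. Make $n$ runs of the sampler $\mathcal D(\pi^\flat)$ and probe their outputs. For each probe, put $\hat\ell=\hat\psi-\widehat M^\top\hat\psi_{\hat\pi}$. If some probe has $|\hat\ell^\top u|>3g$, answer with $\operatorname{sign}(\hat\ell^\top u)\hat\ell$.
- (d) For each run, let $z^+$ and $z^-$ maximize and minimize $Q_{\hat\theta}$ at its last wide state, and put
$$D=\frac{\phi(z^+)-\phi(z^-)}{Q_{\hat\theta}(z^+)-Q_{\hat\theta}(z^-)}.$$
Put $D=0$ if the run has no wide state. If some $W\in\mathcal W$ flags more than $\beta_1n$ runs, let $\bar D$ be the mean of $D$ over those runs, and answer with $\widehat M^\top\bar D$.
- (e) Otherwise stop and output $\pi_{\hat\theta}$.

## Appendix C. Proofs for Section 4

### C.1 The One-Step Lemma

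**Lemma 5.** If $\pi$ and $\pi'$ are tame, then $\mathrm{poly}(d,H,\Delta/\tau,\log(1/\delta'))$ queries suffice to have $\|\widehat M(\pi',\pi)\theta^\pi-\theta^{\pi'}\|\le\tau$ with probability at least $1-\delta'$.

*Proof.* A tame policy satisfies $|Q^*(s,\pi)-V^*(s)|\le6dR$. By Lemma 3, $\|Q^\pi-Q^*\|\le6dHR$. Hence
$$\big|(\phi(s,\pi')-\phi(s,\pi))^\top\theta^\pi\big|\le24dHR=\mathrm{poly}(d,H)\,\Delta .$$
Truncate the rollouts where the discounted tail of these terms is below $\tau/2$. Then apply Hoeffding's inequality at each anchor. ∎

Inequalities between vectors are coordinatewise, and scalars are added to every coordinate.

**Lemma 6 (One step).** The following statements hold for all samples.

(a) Suppose that Check$(\pi,\pi')$ passes, and let $\alpha\ge0$. If $Q_{w_\pi}(s,\pi')\ge Q_{w_\pi}(s,\pi)-\alpha$ for all $s$, then $w_{\pi'}\ge w_\pi-H\alpha-2\sigma$. If $Q_{w_\pi}(s,\pi')\le Q_{w_\pi}(s,\pi)+\alpha$ for all $s$, then $w_{\pi'}\le w_\pi+H\alpha+2\sigma$.

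(b) If $-\alpha_-\le\bar Q(s,\pi)-\bar V(s)\le\alpha_+$ for all $s$, where $\alpha_\pm\ge0$, then
$$-r-H\alpha_-\le w_\pi-\bar\theta\le r+H\alpha_+.$$

*Proof.* For (a), a passed check means that $\|w_{\pi'}-\widehat M(\pi',\pi)w_\pi\|\le2\sigma$. Now apply (3).

For (b), write $w_\pi-\bar\theta=\widehat M_\pi(u-\bar\theta)+(\widehat M_\pi-I)\bar\theta$. The first term has norm at most $r$. For the second, use (3) and $\bar Q(s,\bar\pi)=\bar V(s)$. ∎

### C.2 Proof of Theorem 1

We first follow the algorithm for as long as all checks pass. This part of the argument is deterministic. We repeatedly use that $\|Q_\theta-Q_{\theta'}\|$ and $\|V_\theta-V_{\theta'}\|$ are at most $2d\|\theta-\theta'\|$.

*Inner loop.* Suppose that $\mu=\mu_\theta$ with $\|\theta-\bar\theta\|\le2r$. A softmax with inverse temperature $\eta_k$ loses at most $\log|\mathcal B|/\eta_k$ against the maximum, so
$$Q_{\bar w^{(k)}}(s,\mu,\nu^{(k)})\ge\max_bQ_{\bar w^{(k)}}(s,\mu,b)-g_1/2\ge V_{\bar w^{(k)}}(s)-g_1/2.\tag{8}$$

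For every $\nu$ we have $\bar Q(s,\mu,\nu)\le\bar V(s)+8dr$. Lemma 6(b) then gives $w^{(k)}\le\bar\theta+R$. By (8) at $k=0$ and Lemma 6(b), $w^{(0)}\ge\bar\theta-r-Hg_1/2$. By (5) and Lemma 6(a), $w^{(k+1)}\ge w^{(k)}-2\sigma$. Since $2\sigma K=g_1$, we obtain
$$\bar\theta-2r\le w^{(k)}\le\bar\theta+R\qquad(k\le K).\tag{9}$$
Thus $\|\bar w^{(k)}-\bar\theta\|\le R$. By (8), $\bar Q(s,\mu,\nu^{(k)})\ge\bar V(s)-4dR-g_1/2$. So every policy met is tame. This conclusion uses only the checks made before that policy was formed.

Over $K$ steps, the decreases of any coordinate of $w^{(k)}$ add up to at most $g_1$. By (9), its total variation is at most $R+2r+2g_1\le2R$. Let $\zeta_k=\|w^{(k)}-\bar w^{(k)}\|$. Because the step size doubles,
$$\zeta_{k+1}\le\tfrac12\zeta_k+\|w^{(k+1)}-w^{(k)}\|.$$
Hence $\sum_{k\le K}\zeta_k\le2(R+2dR)\le6dR$. By the choice of $K$, the loop stops at some $k\le K$. The stopping rule and (8) show that the returned policy $\pi$ satisfies
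$$\max_bQ_{w_\pi}(s,\mu,b)\le Q_{w_\pi}(s,\pi)+g_1\qquad\text{for all }s.\tag{10}$$

*Outer loop.* Since $\bar Q(s,\pi_0)\le\bar V(s)$, Lemma 6(b) gives $\theta_0\le\bar\theta+r$. By the choice of $\mu_{l+1}$ and by (10),
$$Q_{\theta_l}(s,\pi_{l+1})\le V_{\theta_l}(s)\le\max_bQ_{\theta_l}(s,\mu_l,b)\le Q_{\theta_l}(s,\pi_l)+g_1 .$$
Lemma 6(a) gives $\theta_{l+1}\le\theta_l+2Hg_1$. Over $L$ steps, these increases add up to at most $g_2/2\le r/2$. Together with (9), this shows by induction that $\|\theta_l-\bar\theta\|\le2r$ for $l\le L$. So the hypothesis of the inner loop always holds.

Each coordinate of $\theta_l$ therefore has total variation at most $4r$, and
$$\sum_{1\le l\le L}\|\theta_l-\theta_{l-1}\|\le4dr<Lg_2.$$
The loop stops at some $l\le L$. At that point,
$$V_{\theta_l}(s)-g_1\le Q_{\theta_l}(s,\pi_l)\le V_{\theta_{l-1}}(s)+2dg_2\le V_{\theta_l}(s)+4dg_2 .$$
This proves the first and third claims in (6).

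*Validity of the output.* Only $O(KL)$ matrices are drawn, all for tame policies. By a union bound, the conclusion of Lemma 5 holds for all of them with probability at least $1-\delta'$. Since $\tau\le g/(16d)$, this gives the second claim in (6). In any check,
$$Eu^\circ=(\widehat M_{\pi'}u^\circ-\theta^{\pi'})+(\theta^{\pi'}-\widehat M(\pi',\pi)\theta^\pi)+\widehat M(\pi',\pi)(\theta^\pi-\widehat M_\pi u^\circ).$$
So $\|Eu^\circ\|\le7dH\tau=\sigma$. Also $\|E\|\le30d^2H^2$. A failed check therefore returns a cut with margin $\varrho$. ∎

### C.3 Proof of Corollary 1

The zero vector is a $5dH^2$-reference. We show how to halve $\Delta$.

Let $g=\Delta/(110d^2H^2)$. Estimate each $u^\circ_j=Q^{\bar\pi}(z_j)$ by Monte Carlo, to accuracy $\min\{\varrho/2,\,g/(5dH)\}$. Run Algorithm 1 at this estimate. No cut with margin $\varrho$ exists there, so (6) holds and $\|\hat\theta-\theta^{\hat\pi}\|\le2g$.

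It follows that $\|V^{\hat\pi}-\operatorname{val}Q^{\hat\pi}\|\le9dg$. By contraction of the Shapley operator, $\|Q^{\hat\pi}-Q^*\|\le9dHg$. Thus $\|\hat\theta-\theta^*\|\le11dHg=\Delta/(10dH)$, and $\hat\theta$ is a $\Delta/2$-reference.

There are $O(\log(2dH/\epsilon))$ phases with $\Delta\ge\epsilon$. Split the failure probability among them. Each costs at most $p(1+\Delta^{-2})$ queries, for some polynomial $p\ge1$ that does not depend on $J$. Run phases while $\Delta>\sqrt p\,\epsilon$, and sum the geometric series. ∎

## Appendix D. Proofs for Section 5

### D.1 Proof of Lemma 2

Treat measures as row vectors. Let $P_\pi$ and $U$ be the state kernels of $\pi$ and of the uniform policy, and put $\Gamma_\pi=(1-\gamma)(I-\gamma P_\pi)^{-1}$. Under $\mathcal D_k(\pi)$, the state has law $\rho_0\Gamma_\pi(U\Gamma_\pi)^{k-1}$ and the joint action is uniform.

Let $s$ be active. By Lemma 1 and (1), for every policy $\pi$ and every $z$,
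$$P(s\mid z)\le G^\pi(z;s)\le2\sum_jG^\pi(z_j;s)\le4dH\,(\rho_0\Gamma_\pi)(s).$$
Also $\rho\le2H\rho_0\Gamma_\pi$. So every mixture $m$ of $\rho$ and next-state distributions satisfies
$$m(s)\le4dH\,(\rho_0\Gamma_\pi)(s)\qquad\text{for all active }s\text{ and all }\pi.\tag{11}$$

*Part (a).* Let $o=\sum_t\gamma^t\rho P_{\pi'}^t$, so that $o=\rho+\gamma oP_{\pi'}$. The measure $o/H$ is a mixture as in (11). A row of $P_{\pi'}$ equals the row of $P_\pi$ at an inactive state, and is at most $J$ times the row of $U$ at an active state. Hence
$$o(I-\gamma P_\pi)\le\rho+4dH^2J\,\rho_0\Gamma_\pi U .$$
Multiplying by the nonnegative matrix $H\Gamma_\pi$ gives
$$o\le2H\rho_0\Gamma_\pi+4dH^3J\,\rho_0\Gamma_\pi U\Gamma_\pi .$$
Replacing the final action by a uniform one costs another factor $J$. The occupancy of $\pi'$ is thus at most $8dH^3J^2\,\mathcal D(\pi)$.

*Part (b).* A run that avoids $\mathcal X$ has the same probability under $\pi$ and $\bar\pi$. Such runs contribute at most $\mathcal D(\bar\pi)\le\frac32\bar{\mathcal D}$.

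For the other benign runs, let $t$ be the time of the last visit to $\mathcal X$. Let $A_{t,k}$ be the event that the sampler is still running at time $t$ with $k\in\{1,2\}$ uniform actions left. This event depends only on the sampler's own coins. Given $A_{t,k}$, the law of $s_t$ is a mixture as in (11). On active states it is therefore at most $4dH\rho_0\Gamma_{\bar\pi}$.

After time $t$ the run avoids $\mathcal X$, so we may replace $\pi$ by $\bar\pi$ there and then drop the restriction. Start from the measure $\rho_0\Gamma_{\bar\pi}$ at time $t$. If step $t$ is a uniform step, the output has law $\mathcal D_k(\bar\pi)$. If it is a policy step, we bound $\pi$ by $J$ times the uniform policy, and the output law is at most $J\mathcal D_{k+1}(\bar\pi)$. Both are at most $3J\bar{\mathcal D}$.

The expected length of a run is $\sum_{t,k}\Pr(A_{t,k})\le2H$. The total is at most $(\frac32+24dH^2J)\bar{\mathcal D}\le\vartheta\bar{\mathcal D}$. ∎

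### D.2 Proof of Theorems 2 and 3

We may assume that $26dHr\le1$. This holds for all $\epsilon$ below some $\epsilon_0=1/\mathrm{poly}(d,H,\log(1/\delta))$. For larger $\epsilon$ we run the algorithm with $\epsilon_0$, at polynomial cost.

The quantities $\Delta/g$, $1/\beta$ and $\Delta/\varrho$ are polynomial. Put $\varrho_0=\min\{\varrho,\,g/(80d^2H)\}$. Let $T=O(d\log(d\Delta/\varrho_0))$ be the bound of Fact 3 for $\mathcal U$ and an inner cube of radius $\varrho_0/2$. We consider the first $T$ rounds of Step 4.

**The good event.** We choose polynomial $n$, and then polynomial $n_0$, so that the following all hold with probability at least $1-3\delta/4$.

- **(E1)** The reference is valid, every call to Algorithm 1 satisfies Theorem 1, and every sampler run has polynomial length.
- **(E2)** Every probe is accurate. In rule (c), also $|(\hat\ell-\ell)^\top v|\le g$ for $v\in\{u,u^\circ\}$, where $\ell=\psi-\widehat M^\top\psi_{\hat\pi}$.
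- **(E3)** In each batch of $n$ runs, empirical frequencies are within $\beta$ of probabilities for the following events. In Step 2, these are $\{W\text{ flags }x\}$, over all matrices $W$. In rule (c), these are $\{\text{benign}\}\cap\{W\text{ flags }x\}$, over all $W$, and the single event (13) below. Here $\mathcal X$ is the set of wide states.

For (E3), flag events are halfspaces in the variable $xx^\top$, so Fact 4 applies with VC dimension at most $d^2+1$. For (E2), we use Hoeffding's inequality. Accuracy of probes follows from $|\xi|\le2H$, $\omega^2\ge H$ and $\|\phi\|\le2$. The one-transition estimate of $\ell^\top v$ is
$$\phi(z)^\top(v-\widehat Mv)-\gamma\big(\phi(s',\bar\pi)^\top v-\phi(s',\hat\pi)^\top\widehat Mv\big).$$
Both $v$ and $\widehat Mv$ are within $4r$ of $\bar\theta$, and $\hat\pi$ is tame. So this estimate is bounded by $32dr+5dR$, which is a polynomial multiple of $g$.

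**The regression.** We claim that, given a valid reference and accurate probes in Step 2, with probability at least $1-\delta/4$,
$$\|\hat u-u^\circ\|_\bullet\le\kappa.\tag{12}$$
By (7), $\xi_t/\hat\omega_t=x_t^\top(u^\circ-\bar\theta)+\varepsilon_t+\varepsilon_t'$. The $\varepsilon_t$ are independent and centered, with variance at most $4$ and $|\varepsilon_t|\le4\sqrt H$. The biases satisfy $|\varepsilon'_t|\le g/3$. There are at most $2N$ queries.

We have $\Lambda\succeq N\Sigma$, and the two matrices have the same range. So the vectors $y_i=(\Lambda^\dagger)^{1/2}x_i$ satisfy $\|y_i\|_2\le\sqrt{2d/N}$ for all $i\le n$, and $\sum_ty_ty_t^\top\preceq I$. Moreover,
$$\Lambda^{1/2}(\hat u-u^\circ)=Z+Z',\qquad Z=\sum_ty_t\varepsilon_t,\qquad\|Z'\|_2\le\sqrt{2N}\,g/3 .$$
Fix a unit vector $y$. Since $N\ge dH\iota$, Bernstein's inequality gives, with probability at least $1-2e^{-\iota}$,
$$|y^\top Z|\le\sqrt{8\iota}+\tfrac83\sqrt{2dH/N}\,\iota\le7\sqrt\iota .$$
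For Option I, apply this to a $1/2$-net of the sphere of size $5^d$, which gives $\|Z\|_2\le14\sqrt\iota$. For Option II, apply it to the directions of $y_1,\dots,y_n$. In both cases,
$$\|\hat u-u^\circ\|_\bullet\le\sqrt{2d/N}\,\big(14\sqrt\iota+\sqrt{2N}\,g/3\big)\le0.81\kappa+\kappa/6\le\kappa .$$
From now on we assume (E1)–(E3) and (12).

**Two properties of flags.**

- **(F1)** No $W\in\mathcal W$ flags any $x_i$. By (E3), each $W\in\mathcal W$ therefore flags a probed sample from $\bar{\mathcal D}$ with probability at most $\beta$.
- **(F2)** If $\|v\|_\bullet\le3\kappa$ and $\|v\|\le3\Delta$, there is $W\in\mathcal W$ such that $|x^\top v|\le5\kappa$ for every $x$ that $W$ does not flag.

Both are immediate for Option II. For Option I, (F1) is the design property. For (F2), we have $v^\top(\Sigma+\lambda I)v\le9\kappa^2/d$. An unflagged $x$ has $x^\top(\Sigma+\lambda I)^{-1}x\le2d$, so $(x^\top v)^2\le18\kappa^2$.

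**Every answer is a cut with margin $\varrho_0$.**

*Rule (a).* A violated face has margin $\Delta$. A subgradient $\chi$ satisfies
$$\chi^\top(u-u^\circ)\ge\|u-\hat u\|_\bullet-\|u^\circ-\hat u\|_\bullet>\kappa,\qquad\|\chi\|_1\le4d\sqrt{2d}.$$

*Rule (b).* This is Theorem 1.

*Rule (c).* By (7) and (6),
$$|\ell^\top u^\circ|=|\psi_{\hat\pi}^\top(\theta^{\hat\pi}-\widehat Mu^\circ)|\le g .$$
So $|\hat\ell^\top u^\circ|\le2g$. The answer satisfies $\chi^\top(u-u^\circ)\ge g$ and $\|\chi\|_1\le24d^2H$.

*Rule (d).* Given its triple, a probe is independent of the run. By Lemma 2(b) and (F1), a run is both benign and flagged by $W$ with probability at most $\vartheta\beta$, for every $W\in\mathcal W$. By (E3), at most $2\vartheta\beta n$ runs are of this kind. Let $C=8dr/g\ge1$. Among the flagged runs, the benign ones form a fraction at most $2\vartheta\beta/\beta_1=1/(4C)$.

For every run, $\|D\|_1\le4d/g$. Also $\|\hat\theta-\theta^{\hat\pi}\|\le15dH\Delta+g\le2r$. Hence $|D^\top(\hat\theta-\theta^{\hat\pi})|\le C$.

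If a run is not benign, its last wide state is inactive. Then $D^\top\theta^{\hat\pi}=0$ and $D^\top\hat\theta=1$. Averaging over the flagged runs gives $\bar D^\top(\hat\theta-\theta^{\hat\pi})\ge\frac34-\frac14=\frac12$. By (6),
$$(\widehat M^\top\bar D)^\top(u-u^\circ)=\bar D^\top(\hat\theta-\widehat Mu^\circ)\ge\frac12-\frac{4d}g\cdot\frac g{16d}=\frac14 .$$
Finally, $\|\widehat M^\top\bar D\|_1\le20d^2H/g$.

Every answer thus strictly separates $u$ from the cube of radius $\varrho_0/2$ around $u^\circ$. By Fact 3, this cannot happen $T$ times. So the algorithm reaches rule (e).

**The residual is small on most triples.** Consider the final round, and define
$$\operatorname{res}(z)=c(z)+\gamma\mathbb E[V_{\hat\theta}(s')\mid z]-Q_{\hat\theta}(z).$$
By (7),
$$\operatorname{res}(z)=\psi(z)^\top(u^\circ-u)+\ell(z)^\top u+\gamma\mathbb E\big[V_{\hat\theta}(s')-Q_{\hat\theta}(s',\hat\pi)\mid z\big].$$
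The last term is at most $g$ in absolute value, by (6). Since rule (c) gave no answer, $|\ell^\top u|\le4g$ at every sampled triple.

Since rule (a) gave no answer, (F2) applies to $v=u-u^\circ$. Since rule (d) gave no answer, all but $\beta_1n$ runs have $|x^\top v|\le5\kappa$, and hence $|\psi^\top v|\le10\kappa\omega+g$. So the event
$$|\operatorname{res}(z)|>10\kappa\,\omega(z)+6g\tag{13}$$
has empirical frequency at most $\beta_1$. This event was determined before the batch was drawn. By (E3), its probability under $\mathcal D(\pi^\flat)$ is at most $2\beta_1$.

Also $\|Q_{\hat\theta}-Q^*\|\le6dr$, so $|\operatorname{res}(z)|\le12dr$ for every $z$.

**The output is an equilibrium.** Let $\nu^\dagger$ be a best response to $\mu_{\hat\theta}$ from all states. Let $\pi'$ equal $(\mu_{\hat\theta},\nu^\dagger)$ at active states and $\pi^\flat$ at inactive states. By Lemma 3, $\pi'$ has the same values as $(\mu_{\hat\theta},\nu^\dagger)$.

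At every state, $Q_{\hat\theta}(s,\pi')\le V_{\hat\theta}(s)+g$. At a state that is active or wide, this follows from the saddle point property. At any other state, all entries of $Q_{\hat\theta}(s,\cdot,\cdot)$ are within $g$ of each other. Telescoping gives
$$V_\rho^{\pi'}-\mathbb E_\rho V_{\hat\theta}\le\sum_t\gamma^t\,\mathbb E_{\pi'}|\operatorname{res}(z_t)|+Hg.\tag{14}$$

Next, $Q^*(s,\mu_{\hat\theta},b)\le V^*(s)+12dr$ for all $s$ and $b$. Hence $0\le V^{\pi'}-V^*\le12dHr$. So $V^{\pi'}$ and $Q^{\pi'}$ are within $13dHr\le1/2$ of $\bar V$ and $\bar Q$. In the notation of Lemma 4, $|\xi_t-m_t|\le1$, and therefore
$$\sum_t\gamma^t\mathbb E_{\pi'}\omega(z_t)^2\le H^2+4H^2+2H\le7H^2 .$$
By Cauchy–Schwarz, $\sum_t\gamma^t\mathbb E_{\pi'}\omega(z_t)\le3H^{3/2}$.

By Lemma 2(a), the discounted number of visits of $\pi'$ to the set (13) is at most $2\vartheta\beta_1$. Substituting in (14),
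$$\max_\nu V_\rho^{\mu_{\hat\theta},\nu}-\mathbb E_\rho V_{\hat\theta}\le30\kappa H^{3/2}+7Hg+24\vartheta\beta_1dr\le\epsilon/2 .$$
The same argument, applied to a best response to $\nu_{\hat\theta}$, gives $\mathbb E_\rho V_{\hat\theta}-\min_\mu V_\rho^{\mu,\nu_{\hat\theta}}\le\epsilon/2$. So $\pi_{\hat\theta}$ is an $\epsilon$-Nash equilibrium.

**Cost.** Up to polynomial terms, Step 1 uses $2/\epsilon^2$ queries and Step 3 uses $O(d\iota H^3/\epsilon^2)$. Steps 2 and 4 use polynomially many. Since $n$ is polynomial, the two values of $\iota$ give the two stated bounds.

With Option I, $\mathcal W$ is a single matrix and every step takes time $\mathrm{poly}(d,H,J,1/\epsilon,\log(1/\delta))$. With Option II, the search in rule (d) can be done by enumerating the faces of an arrangement of $O(n)$ hyperplanes in $\mathbb R^d$. ∎

### D.3 Proof of Theorem 4

By exchanging the players and replacing $c$ with $1-c$, we may assume that $|\mathcal A|\ge|\mathcal B|$. In our instances the maximizer's action has no effect. Let
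$$k=\min\{d-2,\lfloor\log_2|\mathcal A|\rfloor\},\qquad m=\lfloor(d-2)/k\rfloor,\qquad\alpha=72\epsilon/H^2\le1/(4H).$$

The states are $1,\dots,m$, each with cost $1$, and an absorbing state $\bot$ with cost $0$. The distribution $\rho$ is uniform on $\{1,\dots,m\}$. Identify the actions with vectors $a\in\{\pm1\}^k$, with repetitions if necessary.

An instance is indexed by $\zeta=(\zeta_1,\dots,\zeta_m)\in\{\pm1\}^{mk}$. From $(i,a)$, the next state is drawn from $\rho$ with probability $\gamma-\alpha a^\top\zeta_i/k$, and is $\bot$ otherwise. Use the features $(1,0,e_i\otimes a)$ at $(i,a)$ and $(0,1,0)$ at $\bot$. They have dimension $mk+2\le d$, and both costs and transitions are linear in them.

Let $\bar a_i$ be the mean action of the output policy at state $i$, and put $f=\frac1{mk}\sum_i\bar a_i^\top\zeta_i\in[-1,1]$. The value of the policy is $1/(1-\gamma^2+\gamma\alpha f)$. The denominator lies in $(0,3/H]$, and the optimum has $f=1$. So the Nash gap is at least
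$$\gamma\alpha H^2(1-f)/9\ge4\epsilon(1-f).$$
Success forces $f\ge3/4$. Hence $\mathbb Ef\ge\frac9{16}-\frac14=\frac5{16}$ in every instance.

Let $N_i$ be the number of queries at state $i$. Flipping one coordinate $\zeta_{ij}$ changes each continuation probability at state $i$ by $2\alpha/k$. Every such probability $q$ satisfies $q(1-q)\ge1/(4H)$. By the chain rule, the KL divergence between the two transcripts is at most $16\alpha^2H\,\mathbb E_\zeta N_i/k^2$.

Now let $\zeta$ be uniform. Then $\mathbb E[\zeta_{ij}\bar a_{ij}]$ is at most the mean total variation distance between these two transcripts. Pinsker's and Jensen's inequalities give
$$\frac5{16}\le\mathbb Ef\le\frac\alpha k\sqrt{\frac{8HN}m}.$$
Thus $N=\Omega(mk^2H^3/\epsilon^2)$. Finally, $mk\ge(d-2)/2$ and $k=\Omega(\min\{d,\log J\})$. ∎

## Appendix E. Standard Optimization and Concentration Results

**Fact 1 (Awerbuch and Kleinberg, 2008).** Given a finite set that spans $\mathbb R^d$, one can find in polynomial time $d$ of its elements such that every element is a linear combination of them with coefficients in $[-2,2]$.

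**Fact 2 (Kiefer and Wolfowitz, 1960; Todd, 2016).** Given $x_1,\dots,x_n\in\mathbb R^d$, one can find in polynomial time a probability vector $q$ with the following property. For $\Sigma=\sum_iq_ix_ix_i^\top$, every $x_i$ lies in the range of $\Sigma$ and satisfies $x_i^\top\Sigma^\dagger x_i\le2d$.

**Fact 3 (Vaidya, 1996).** Let an unknown cube of radius $r_0$ lie inside a known cube of radius $R_0$ in $\mathbb R^d$. Suppose that each proposed point outside the unknown cube is answered with the normal of a separating hyperplane. There is a deterministic method that proposes a point of the unknown cube within $O(d\log(2dR_0/r_0))$ rounds, using $\mathrm{poly}(d)$ arithmetic operations per round.

**Fact 4 (Vapnik and Chervonenkis, 1971).** For a class of events of VC dimension $V$, a sample of size $\mathrm{poly}(V,1/\beta,\log(1/\delta))$ has all empirical frequencies within $\beta$ of their probabilities, with probability at least $1-\delta$.
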